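\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Entropic Stability of the Conditional Quantum
Kac--Bernstein Theorem at Bounded Energy per Mode}}
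\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent $n$-mode bosonic inputs are mixed at a balanced beam
splitter. Each has a quantum memory of finite entropy and at most $E$
photons per mode on average. We prove that if the conditional mutual
information of the outputs, given both memories, is at most
$\varepsilon n$ with $0<\varepsilon\le1$, then one Gaussian state with
a bosonic memory can replace both inputs. The replacement changes the
conditional output entropy of every Gaussian channel with $O(n)$ output
modes by $O((1+E)\varepsilon^c n)$. The exponent $c>0$ is small but
absolute, and no constant depends on $n$ or on the memories. The same
conclusion follows from near-equality in the balanced linear form of the
conditional entropy power inequality. Some dependence on the energy is
necessary.
\end{abstract}

\section{Introduction}

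If two independent random vectors have independent sum and difference,
then both are Gaussian \cite{Kac,Bernstein}. A conditional form of this
theorem completes the doubling method for Gaussian optimality in
information theory \cite{GengNair}. In that method one rotates two
copies of an optimizer and deduces from optimality that the rotated
copies are conditionally independent.

For bosonic systems the rotation is a balanced beam splitter, and the
theorem without memory is known \cite{Springer,Cuesta}. Hosseini, Zhao
and Hayashi \cite{HZH} treated independent inputs $A_1,A_2$ with quantum
memories $U_1,U_2$. Assuming finite energies and finite memory
entropies, they showed that the outputs satisfy
\begin{equation}\label{eq:exact}
I(A_+:A_-\mid U_1U_2)=0
\end{equation}
exactly when both inputs are built from one Gaussian state
$\gamma_{AQ}$, with displacements recorded in the memory.

Exact equality is restrictive for two reasons. An optimization over
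memories of unbounded dimension need not have an optimizer. Moreover, an
argument about $n$ channel uses normally controls information quantities
only up to $o(n)$. The hypothesis available in such arguments is
\begin{equation}\label{eq:approx}
I(A_+:A_-\mid U_1U_2)\le\varepsilon n,
\end{equation}
with $\varepsilon$ small and the number $n$ of modes arbitrarily large.
The total correlation $\varepsilon n$ may then be large, and the inputs
may be far in trace norm from every solution of \eqref{eq:exact}.

We show that the Gaussian state $\gamma_{AQ}$ survives in this regime at
the level of entropy. Suppose that the memories have finite entropy and
that each input has mean photon number at most $nE$.
Theorem~\ref{thm:main} deduces from \eqref{eq:approx}, for
$0<\varepsilon\le1$, that there is a Gaussian state $\gamma_{AQ}$ with
\begin{equation}\label{eq:intro}
\bigl|S(B\mid U_1U_2)_{\Phi(\rho_1\otimes\rho_2)}
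-S(B\mid Q_1Q_2)_{\Phi(\gamma\otimes\gamma)}\bigr|
\le C(1+E)\,\varepsilon^c\,(n+n')
\end{equation}
simultaneously for all Gaussian channels $\Phi$ from $A_1A_2$ to a
system $B$ of $n'$ modes. The constants $C,c>0$ are absolute. At bounded
energy per mode, this characterizes the sequences of inputs whose outputs
have conditional mutual information $o(n)$. It also gives a conditional
central limit theorem, valid at most dyadic scales, in which the number
of summands does not depend on $n$.

Earlier stability results concern other regimes. Cuesta \cite{Cuesta}
proved norm stability for bosonic inputs without memory, with constants
depending on the number of modes and on moments. Classical results
include stability in fixed dimension \cite{CarlenSoffer,MahvariKramer},
stability in $L^1$ \cite{EGK}, and estimates under log-concavity or
spectral gap assumptions \cite{BallNguyen,CFP,EldanMikulincer}. We know
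of no earlier published result that covers \eqref{eq:approx} uniformly
in $n$ under an energy constraint alone, even without memory.

For fixed $n$, a Gaussian state can be produced by averaging many copies
of an input. That argument is not uniform in $n$. The number of copies it
needs grows with $n$, and each doubling of this number may double the
error. We therefore first move the input, at a small total cost, to
inputs whose error is arbitrarily small. The cost is measured by a
\emph{comparison functional}: an average entropic distance that grows
very little, on average, under mixing. Minimizing two penalized
quantities turns such a functional into an input whose entropy stays
almost constant under long averages. A random interferometer turns that
input into a more accurate functional. We iterate these steps and apply
the central limit theorem only at the end.

Several ingredients come from earlier work. The chain rule for the
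entropic distance, and the plan of decreasing that distance at a summable
cost, follow the proof of Marton's conjecture by Gowers, Green, Manners
and Tao \cite{GGMT}. Their proof uses bounded torsion and selects values
of conditioning variables, and neither is available here. Quantum sumset
inequalities are studied in \cite{BGJ,Goodarzi}. We also use Ar\i kan's
entropy martingale \cite{Arikan}, and the fact that conditioning on part
of an exchangeable family decorrelates the rest
\cite{Montanari,RaghavendraTan}. The last step combines the quantum
central limit expansion \cite{CushenHudson,GVV} with the normalized
characteristic functions and thermal memory modes of \cite{HZH}.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and states the results we quote.
Section~\ref{sec:main} gives the main theorem and its consequences.
Section~\ref{sec:networks} proves entropy inequalities for passive
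networks, and Section~\ref{sec:iteration} carries out the iteration.
Section~\ref{sec:clt} proves a central limit theorem that is uniform in
the memory. Section~\ref{sec:proof} completes the proof. The appendix
shows how modular correlation functions control conditional entropy.

\section{Preliminaries and Definitions}\label{sec:prelim}

\subsection{Bosonic conventions}

Hilbert spaces are separable, states are normal, and logarithms are
natural. The letter $C$ denotes an absolute constant that may change from
line to line. A bosonic system $A$ has quadrature vector $R_A$,
symplectic form $\Omega_A$, Weyl operators $W_A(s)=e^{\ii s^\tp R_A}$ and
total photon number $H_A$. Up to a displacement, a Gaussian channel from
$A$ to $B$ acts in the Heisenberg picture by
$W_B(s)\mapsto e^{-s^\tp\Sigma s/2}W_A(\Xi s)$. This formula defines a
channel if and only if \cite{Weedbrook}
\begin{equation}\label{eq:cp}
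\Sigma+\tfrac\ii2(\Omega_B-\Xi^\tp\Omega_A\Xi)\succeq0 .
\end{equation}

An \emph{input} $X=(A\mid U)$ is a state $\rho_{AU}$ such that $A$ has
finitely many modes, $\Tr\rho H_A<\infty$ and $S(U)<\infty$. We write
$h(X):=S(A\mid U)$. An input is \emph{Gaussian} if its memory also
consists of finitely many modes and the joint state is centered Gaussian.

Let $\cS=\cS(n,E)$ be the class of $n$-mode inputs with $\Tr\rho R_A=0$
and $\Tr\rho H_A\le nE$. Put $\Lambda:=1+E$. Thermal states maximize
entropy at given energy, so
\begin{equation}\label{eq:bounded}
|h(X)|\le S(A)\le n(1+\log\Lambda)\le n\Lambda,\qquad X\in\cS .
\end{equation}

\subsection{The mixing experiment and its entropy deficit}

Take independent $n$-mode inputs $(A_i\mid U_i)$, $1\le i\le m$. Every
matrix in $O(m)$ acts on the quadrature vectors $R_{A_i}$ through a
passive unitary. For a unit vector $u\in\R^m$, let $A_u$ be the output
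with quadratures $\sum_iu_iR_{A_i}$. For a subspace $L\subset\R^m$, let
$A_L$ consist of the outputs along an orthonormal basis of $L$. If all
inputs lie in $\cS$, then so does $(A_u\mid A_LU_1\cdots U_m)$ whenever
$L\perp u$.

For two inputs, $A_\pm$ denotes the output along $(1,\pm1)/\sqrt2$, and
$X_1\boxplus X_2:=(A_+\mid U_1U_2)$. Define the \emph{deficit} and the
\emph{self-deficit} by
\begin{equation}\label{eq:deficit}
d(X_1;X_2):=h(X_1\boxplus X_2)-\tfrac12h(X_1)-\tfrac12h(X_2),
\qquad k(X):=d(X;X).
\end{equation}
The two arguments are always prepared independently. If $-X$ is $X$ with
its quadratures negated, then
\begin{equation}\label{eq:cmi}
I(A_+:A_-\mid U_1U_2)=d(X_1;X_2)+d(X_1;-X_2).
\end{equation}
Two copies of $X$ give the inputs $X^+:=(A_+\mid U_1U_2)$ and
$X^-:=(A_-\mid A_+U_1U_2)$. By the chain rule,
\begin{equation}\label{eq:martingale}
h(X^\pm)=h(X)\pm k(X).
\end{equation}
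We write $X^{(N)}$ for the output of $N$ copies along
$(1,\ldots,1)/\sqrt N$, with all $N$ memories retained.

Besides strong subadditivity, we use two known entropy estimates.

\begin{lemma}[Conditional entropy power inequality \cite{DePalmaTrevisan}]
\label{lem:epi}
For independent $n$-mode inputs $X_1,X_2$ and a unit vector $u\in\R^2$,
\[
e^{S(A_u\mid U_1U_2)/n}\ge u_1^2e^{h(X_1)/n}+u_2^2e^{h(X_2)/n}.
\]
In particular, $S(A_u\mid U_1U_2)\ge u_1^2h(X_1)+u_2^2h(X_2)$, and
$d\ge0$.
\end{lemma}

\begin{lemma}[Continuity \cite{Winter}]\label{lem:winter}
Let $X,X'$ be $r$-mode inputs on the same space, each with mean photon
number at most $rE'$. If $\frac12\norm{\rho-\rho'}_1\le t\le1$, then
$|h(X)-h(X')|\le Crt\log\bigl((2+E')/t\bigr)$.
\end{lemma}

For $t\le1/2$ this is Meta-Lemma~17 of \cite{Winter} with
$\epsilon=t$ and $\epsilon'=2t$. For $t>1/2$ it follows from the thermal
bound in \eqref{eq:bounded}.

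\subsection{Modular correlation functions}

Restrict $U$ to the support of $\mu:=\rho_U$. By \cite[Lemma~2.2]{HZH},
every bounded operator $Z$ on $A$ determines a unique operator $K(Z)$
with
\[
\Tr_A[\rho(Z\otimes I)]=\mu^{1/2}K(Z)\mu^{1/2},
\qquad\norm{K(Z)}\le\norm Z .
\]
Cauchy--Schwarz gives
$|\Tr\rho(Z\otimes y)|^2\le\Tr(\rho Z^*Z)\,\norm{\mu^{1/2}y}_2^2$. The
operators $\mu^{1/2}y$ are dense in the Hilbert--Schmidt class, so
\begin{equation}\label{eq:schwarz}
\norm{\mu^{1/2}K(Z)}_2^2\le\Tr(\rho Z^*Z).
\end{equation}
Put $K(s):=K(W_A(s))$ and $\alpha_t(y):=\mu^{\ii t}y\mu^{-\ii t}$. The
\emph{correlation functions} of $X$ are
\begin{equation}\label{eq:correlation}
\chi_X(\mathbf s,\mathbf t)
:=\Tr\bigl[\mu\,\alpha_{t_1}(K(s_1))\cdots\alpha_{t_r}(K(s_r))\bigr],
\qquad r\ge1 .
\end{equation}
They are bounded by one. Weyl operators factorize under mixing, and hence
\begin{equation}\label{eq:factorize}
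\chi_{X\boxplus Y}(\mathbf s,\mathbf t)
=\chi_X(\mathbf s/\sqrt2,\mathbf t)\,\chi_Y(\mathbf s/\sqrt2,\mathbf t),
\qquad
\chi_{X^{(N)}}(\mathbf s,\mathbf t)=\chi_X(\mathbf s/\sqrt N,\mathbf t)^N .
\end{equation}

\begin{lemma}[Entropy from correlations]\label{lem:correlation}
Fix $n$ and $E$, and let $X_j,X_j'\in\cS(n,E)$ have arbitrary memories.
If $\chi_{X_j}-\chi_{X_j'}\to0$ pointwise for every order $r$, then
$h(X_j)-h(X_j')\to0$.
\end{lemma}

The proof is given in Appendix~\ref{app:correlation}.

\section{Main theorem}\label{sec:main}

\begin{theorem}[Stable conditional quantum Kac--Bernstein theorem]
\label{thm:main}
There are absolute constants $C$ and $c\in(0,1)$ with the following
property. Let $n\ge1$, $E\ge0$ and $0<\varepsilon\le1$. Let
$X_i=(A_i\mid U_i)$, $i=1,2$, be independent $n$-mode inputs, with states
$\rho_i$ satisfying $S(U_i)<\infty$ and $\Tr\rho_iH_{A_i}\le nE$. Suppose
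that
\[
d(X_1;X_2)\le\varepsilon n ,
\]
which holds in particular if $I(A_+:A_-\mid U_1U_2)\le\varepsilon n$.
Then there is a Gaussian input $\gamma=(A\mid Q)$ in $\cS(n,E)$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $d(X_i;\gamma)\le C(1+E)\varepsilon^cn$ for $i=1,2$;
\item for every $n'$ and every Gaussian channel $\Phi$ from $A_1A_2$ to
an $n'$-mode system $B$,
\[
\bigl|S(B\mid U_1U_2)_{\Phi(\rho_1\otimes\rho_2)}
-S(B\mid Q_1Q_2)_{\Phi(\gamma\otimes\gamma)}\bigr|
\le C(1+E)\,\varepsilon^c\,(n+n').
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof roadmap]
Lemma~\ref{lem:calculus} reduces the problem to one input with small
self-deficit. Proposition~\ref{prop:iteration} finds nearby inputs whose
self-deficits tend to zero, with a bound uniform in $n$.
Proposition~\ref{prop:clt} approximates them by Gaussian inputs, which
gives (a). Lemma~\ref{lem:transfer} deduces (b). The details are in
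Section~\ref{sec:proof}.
\end{proof}

We first record three consequences and the limits of the statement. Note
that two copies of a Gaussian input are invariant when the same rotation
acts on $A_1A_2$ and on $Q_1Q_2$. Therefore
\begin{equation}\label{eq:gaussian}
S(A_u\mid Q_1Q_2)_{\gamma\otimes\gamma}=h(\gamma)
\quad\text{for every unit vector }u\in\R^2 .
\end{equation}

\begin{corollary}[The many-mode limit]\label{cor:limit}
Fix $E$. For each $n$, let $X_1,X_2$ be independent $n$-mode inputs with
mean photon numbers at most $nE$. As $n\to\infty$, the following are
equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $I(A_+:A_-\mid U_1U_2)=o(n)$.
\item $d(X_1;X_2)=o(n)$.
\item There are Gaussian inputs $\gamma$ with
$d(X_1;\gamma)+d(X_2;\gamma)=o(n)$.
\item There are Gaussian inputs $\gamma$ for which the left side of
\eqref{eq:intro} is $o(n)$, uniformly over Gaussian channels with at most
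$2n$ output modes.
\end{enumerate}
\end{corollary}

\begin{proof}
Equation \eqref{eq:cmi} gives (i)$\Rightarrow$(ii), the theorem gives
(ii)$\Rightarrow$(iii), and Lemma~\ref{lem:transfer} gives
(iii)$\Rightarrow$(iv). For (iv)$\Rightarrow$(i), use the channels with
outputs $A_+$, $A_-$ and $A_+A_-$, together with \eqref{eq:gaussian}.
\end{proof}

\begin{corollary}[A central limit theorem uniform in $n$]\label{cor:clt}
For every $X\in\cS(n,E)$ and every integer $t\ge1$,
\[
\frac1t\sum_{j=0}^{t-1}\ \inf_{\gamma\ \mathrm{Gaussian}}
\frac{d(X^{(2^j)};\gamma)}{n}\le C(1+E)^2\,t^{-c}.
\]
\end{corollary}

\begin{proof}
The theorem and \eqref{eq:bounded} give
$\inf_\gamma d(Y;\gamma)\le C\Lambda n\,(k(Y)/n)^c$ for all $Y\in\cS$.
The numbers $k(X^{(2^j)})=h(X^{(2^{j+1})})-h(X^{(2^j)})$ have sum at most
$2n\Lambda$. Apply Jensen's inequality.
\end{proof}

The next consequence is a doubling principle that needs neither an
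optimizer nor an analysis of equality cases.

\begin{corollary}[Gaussian optimality]\label{cor:optimality}
Let $f(X)=\sum_lc_l\,h(\Phi_lX)$ be a finite real combination of
conditional output entropies of Gaussian channels. If
$f(X^+)+f(X^-)\ge2f(X)$ on $\cS(n,E)$, then the supremum of $f$ over
$\cS(n,E)$ equals its supremum over the Gaussian inputs in $\cS(n,E)$.
\end{corollary}

\begin{proof}
Both $f$ and $h$ are bounded on $\cS$. For $0<\beta<1$, choose $X$ within
$\beta^2$ of the supremum of $f+\beta h^2$. Comparing $X$ with $X^\pm$
and using \eqref{eq:martingale} gives $k(X)^2\le\beta$. As $\beta\to0$,
we have $f(X)\to\sup f$. Part (b), with $X_1=X_2=X$ and
$\varepsilon=\sqrt\beta$, gives Gaussian inputs with
$f(\gamma)-f(X)\to0$.
\end{proof}

\begin{remark}[The form of the conclusion]
Take one photon in the first mode, the vacuum in the other $n-1$ modes,
and no memory. Two copies satisfy \eqref{eq:approx} with
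$\varepsilon=O(1/n)$. The parity of the first mode is $-1$, whereas its
expectation is nonnegative in every mixture of Gaussian states. Thus
\eqref{eq:approx} cannot imply closeness in trace norm to the normal form
of \cite{HZH}. Also, thermal inputs with $1$ and $1+t$ photons per mode
have deficit $O(nt^2)$ and entropies differing by order $nt$. Hence the
exponent in (b) cannot exceed $1/2$.
\end{remark}

\begin{example}[The energy bound is needed]\label{ex:lattice}
Let the first mode be the uniform mixture of the coherent states with
amplitudes $Rx$, $x\in\{1,\ldots,N\}$. Put the other modes in the vacuum
and use no memory. For two copies, $S(A_u)$ tends to the Shannon entropy
of $u_1x_1+u_2x_2$ as $R\to\infty$. The limit is $\log N$ for $u=(1,0)$,
at most $\log 2N$ for $u=(1,\pm1)/\sqrt2$, and $2\log N$ for
$u=(1,\sqrt2)/\sqrt3$. For large $R$ we therefore have $I(A_+:A_-)\le2$.
By \eqref{eq:gaussian}, however, every Gaussian input makes an error of
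at least $\frac13\log N$ in (b) for some channel with $n'=n$. Since $N$
is arbitrary, no bound in terms of $\varepsilon$, $n$ and $n'$ alone is
possible.
\end{example}

\section{Entropy inequalities for passive networks}\label{sec:networks}

\subsection{The deficit as a distance}

The deficit is symmetric and additive under tensor products. It is also
unchanged when the same passive unitary acts on both arguments, because
that unitary commutes with mixing them.

\begin{lemma}\label{lem:calculus}
For inputs with matching numbers of modes,
\begin{align}
d\bigl((AA'|U);(BB'|V)\bigr)
&\ge d\bigl((A|U);(B|V)\bigr)+d\bigl((A'|AU);(B'|BV)\bigr),
\label{eq:chain}\\
k(X^+)+k(X^-)&\le2k(X),\label{eq:super}\\
d(X;Z)&\le3\,d(X;Y)+3\,d(Y;Z).\label{eq:triangle}
\end{align}
\end{lemma}

\begin{proof}
Let $F$ be the sum output of $A,B$, and $F'$ that of $A',B'$. Since $F$
is a subsystem of $AB$, strong subadditivity gives
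$S(FF'|UV)\ge S(F|UV)+S(F'|ABUV)$. Subtracting the chain rules for the
two inputs proves \eqref{eq:chain}.

Now start from $d(X\otimes Y;Y\otimes Z)=d(X;Y)+d(Y;Z)=:D$. Apply the
balanced beam splitter inside each argument, and then use
\eqref{eq:chain}. When $X=Y=Z$ this gives \eqref{eq:super}. In general,
discarding the nonnegative conditional term gives
$d(X\boxplus Y;Y\boxplus Z)\le D$. The normalized sum $W$ of independent
inputs $X,Y,Y,Z$ therefore satisfies
\[
h(W)\le\tfrac14h(X)+\tfrac12h(Y)+\tfrac14h(Z)+\tfrac32D .
\]
We also have $W=(X\boxplus Z)\boxplus(Y\boxplus Y)$, so
Lemma~\ref{lem:epi} gives
$h(W)\ge\frac12h(X\boxplus Z)+\frac12h(Y)$. The two bounds prove
\eqref{eq:triangle}.
\end{proof}

\begin{lemma}[Transfer of output entropies]\label{lem:transfer}
Let $X$ be an input and $\gamma$ a Gaussian input with $d(X;\gamma)=D$.
For every Gaussian channel $\Phi$ with $n'$ output modes,
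\[
|h(\Phi X)-h(\Phi\gamma)|\le2D+2\sqrt{2n'D}.
\]
\end{lemma}

\begin{proof}
We may remove the displacement from $\Phi$. The inputs $\gamma$ and
$-\gamma$ differ by the parity unitary on the memory. By \eqref{eq:cmi},
the pair $X,\gamma$ therefore has conditional mutual information $2D$,
and the pair $\Phi X,\Phi\gamma$ has $2d(\Phi X;\Phi\gamma)$. The channel
$\Phi\otimes\Phi$ commutes with the beam splitter, as one checks on Weyl
operators. Data processing gives $d(\Phi X;\Phi\gamma)\le D$. By
Lemma~\ref{lem:epi},
\[
\cosh\frac{h(\Phi X)-h(\Phi\gamma)}{2n'}\le e^{D/n'} .
\]
Finally,
$\operatorname{arccosh}e^y=y+\log(1+\sqrt{1-e^{-2y}})\le y+\sqrt{2y}$.
\end{proof}

\subsection{Continuity in the mixing coefficients}

For the rest of this section, take $m$ independent copies of one input
$X\in\cS$ and denote their joint memory by $U^m$.

\begin{lemma}\label{lem:continuity}
For unit vectors $u,v\in\R^m$,
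\[
|S(A_u\mid U^m)-S(A_v\mid U^m)|\le C\Lambda n\,|u-v|^{1/4}.
\]
\end{lemma}

\begin{proof}
Assume $v\ne\pm u$, and write $v=u\cos\phi+w\sin\phi$ with $w\perp u$ a
unit vector and $0<\phi\le\frac\pi2|u-v|$. We turn $A_u$ into $A_v$ by
rotating the $n$ mode pairs of $A_uA_w$ one at a time.

Let $e_i$ be the mean photon number of the $i$th pair. These numbers are
conserved, and $\sum_ie_i\le2nE$. The generator of the $i$th rotation
commutes with the photon number of the pair and is bounded by it in
absolute value. Since $|e^{\ii x}-1|^2\le2|x|$, this rotation moves the
state by at most $t_i=\min\{1,\sqrt{2\phi e_i}\}$ in trace distance.

The rotation leaves the joint state of $U^m$ and the other $n-1$ retained
modes unchanged. We may thus count those modes as memory and apply
Lemma~\ref{lem:winter} with $r=1$. The entropy changes by at most
\[
Ct_i\log\frac{2+e_i}{t_i}\le C\sqrt{t_i(2+e_i)}\le C\phi^{1/4}(1+e_i).
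\]
Summing over $i$ proves the claim.
\end{proof}

\subsection{From balanced mixing to arbitrary weights}

For a subspace $L\subset\R^m$, put
\[
G(L):=S(A_L\mid U^m)-(\dim L)\,h(X),\qquad
I(L):=G(L)+G(L^\perp)=I(A_L:A_{L^\perp}\mid U^m).
\]
A nonzero vector stands for the line it spans, so $G(1,1)=k(X)$. Both
functions are invariant under permutations of coordinates and additive
over direct sums on disjoint sets of coordinates. In particular, zero
coordinates of a vector may be deleted.

\begin{lemma}\label{lem:rules}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the projections onto $L$ and $L'$ commute, then
$I(L\cap L')\le I(L)+I(L')$.
\item $0\le G(u)\le I(u)$. If a nonzero vector $v$ is obtained by
deleting coordinates of $u$, then $|v|^2I(v)\le|u|^2I(u)$.
\item For nonzero $w_1,\ldots,w_r\in\R^2$, we have
$I(w_1\otimes\cdots\otimes w_r)\le2^{r-1}\sum_jI(w_j)$.
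\item $I(1,1)=I(1,-1)\le5k(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For commuting projections, strong subadditivity reads
\begin{equation}\label{eq:ssa}
G(L+L')+G(L\cap L')\le G(L)+G(L').
\end{equation}
Add the same inequality for the complements and use $I\ge0$. This gives
(i). The line in (iii) is the intersection of the $r$ commuting subspaces
$\R^2\otimes\cdots\otimes w_j\otimes\cdots\otimes\R^2$. Each is a direct
sum of $2^{r-1}$ copies of $w_j$, so (iii) follows.

For (ii), let $u=(\sqrt t\,u_1,\sqrt{1-t}\,u_2)$ with unit vectors
$u_1,u_2$. Lemma~\ref{lem:epi} gives $G(u)\ge tG(u_1)+(1-t)G(u_2)$. The
space $u^\perp$ is the orthogonal sum of $u_1^\perp$, $u_2^\perp$ and
$(\sqrt{1-t}\,u_1,-\sqrt t\,u_2)$. Conditioning $A_{u_i}$ on
$A_{u_i^\perp}$ and the memories of its block gives two independent
inputs, of entropies $h(X)-G(u_i^\perp)$. The chain rule and
Lemma~\ref{lem:epi} now yield
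\begin{equation}\label{eq:dual}
G(u^\perp)\ge tG(u_1^\perp)+(1-t)G(u_2^\perp).
\end{equation}
Induction on the length of $u$ shows that $G(u)\ge0$ and
$G(u^\perp)\ge0$. Adding the two inequalities gives $I(u)\ge tI(u_1)$.

For (iv), apply \eqref{eq:ssa} to $L=\R^2\otimes(1,1)$ and
$L'=(1,1)\otimes\R^2$. Their sum is the complement of $u=(1,-1,-1,1)$, so
$G(u^\perp)\le4k(X)$. Grouping the equal coordinates of $u$ in
\eqref{eq:dual} gives $G(1,-1)=G((1,1)^\perp)\le G(u^\perp)$.
\end{proof}

\begin{proposition}[Arbitrary weights]\label{prop:weights}
Let $a:=1/200$. Suppose that $X\in\cS$ and $k(X)\le\kappa n$ with
$0<\kappa\le1$. Then every unit vector $u\in\R^J$ with $J\le\kappa^{-a}$
satisfies $G(u)\le C\Lambda\kappa^an$.
\end{proposition}

\begin{proof}
We treat rational weights by Lemma~\ref{lem:rules} and then use
continuity. Write $k=k(X)$. The all-ones vector $\one_N$ is a subvector
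of $(1,1)^{\otimes r}$ with $N\le2^r<2N$. Parts (ii)--(iv) give
$I(\one_N)\le10N^2k$.

For positive integers $p,q$, the vector $y=(p\one_q,-q\one_p)$ spans the
intersection of $\R\one_q\oplus\R\one_p$ with $\one_{p+q}^\perp$. These
subspaces have commuting projections, so $I(y)\le20(p+q)^2k$. The
subvector $(p,-q)$ carries at least the fraction $2/(p+q)$ of $|y|^2$.
Hence
\begin{equation}\label{eq:rational}
I(q,p)=I(p,-q)\le10(p+q)^3k .
\end{equation}

Put $M=\lfloor\kappa^{-1/17}\rfloor$. By \eqref{eq:bounded} we may assume
that $\kappa$ is below an absolute constant, so that $M\ge4J$. Choose
integers $r,r'$ with $J\le2^r<2J$ and $M^2\le2^{r'}<2M^2$. For
$0\le j<r'$, choose $\lambda_j\in\{1,\ldots,M^3\}/M^3$ within $M^{-3}$ of
$(1-1/M)^{2^j}$. Define
\[
w:=(1,1)^{\otimes r}\otimes(1,-1)\otimes\bigotimes_{j<r'}(1,\lambda_j).
\]
This vector has at most $2M^3$ entries, all in $[-1,1]$. By
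\eqref{eq:rational} and part (iii), $I(w)\le CM^{13}k$.

The powers $(1-1/M)^l$, $0\le l<2^{r'}$, are $1/M$-dense in $[0,1]$. Each
is within $1/M$ of an entry of $\bigotimes_j(1,\lambda_j)$. Every such
entry occurs in $w$ at least $J$ times with each sign. After reordering,
$w$ therefore has a subvector $v\in\R^J$ with $|v_i-u_i|\le2/M$ for all
$i$. Then $|v-u|\le M^{-1/2}\le1/2$, and part (ii) gives
$G(v)\le I(v)\le CM^{16}k$. Lemma~\ref{lem:continuity}, applied to $u$
and $v/|v|$, gives
\[
G(u)\le CM^{16}\kappa n+C\Lambda nM^{-1/8}\le C\Lambda\kappa^an .\qedhere
\]
\end{proof}

\section{Comparison functionals and their improvement}\label{sec:iteration}

In this section all entropies and deficits are measured in units of $n$.
Thus $|h|\le\Lambda$ on $\cS$.

A function $D:\cS\to[0,\infty)$ is a \emph{comparison functional with
defect $\delta$} if, for all $W,W'\in\cS$,
\begin{align}
d(W;W')&\le3D(W)+3D(W'),\label{eq:D1}\\
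D(W^+)+D(W^-)&\le2D(W)+\delta .\label{eq:D2}
\end{align}
The model is the deficit from a Gaussian input, which has defect zero. We
construct functionals with small defect before any suitable Gaussian input
is known.

\subsection{Random interferometers}

Take $m$ copies of $Y\in\cS$ and a Haar-distributed matrix in $O(m)$ with
rows $o_1,\ldots,o_m$. Define the random inputs
\[
T_j:=(A_{o_j}\mid A_{o_1}\cdots A_{o_{j-1}}U^m),
\qquad \eta_j:=\EE\,h(T_j).
\]
By Lemma~\ref{lem:winter}, the entropies below are bounded continuous
functions of the matrix.

\begin{lemma}\label{lem:haar}
We have $\eta_1\ge\cdots\ge\eta_m$ and $\sum_j\eta_j=m\,h(Y)$. For $j<m$,
the function $D(W):=\EE\,d(W;T_j)$ is a comparison functional with defect
$\eta_j-\eta_{j+1}$.
\end{lemma}

\begin{proof}
The sum is given by the chain rule, and \eqref{eq:D1} follows from
\eqref{eq:triangle}. Let $V$ be the memory of $T_j$. Put $B_1=A_{o_j}$
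and $B_2=A_{o_{j+1}}$, and let $B_\pm$ be their balanced mixtures. Write
$I_{12}=I(B_1:B_2\mid V)$ and $I_{+-}=I(B_+:B_-\mid V)$. By invariance of
Haar measure, each of the four random inputs $(B_\bullet\mid V)$ has the
law of $T_j$, and
\[
\EE I_{12}=\EE I_{+-}=\eta_j-\eta_{j+1}.
\]
In particular, the sequence $\eta_j$ is nonincreasing.

Fix the matrix and put $D_2:=d(W\otimes W;(B_1B_2\mid V))$. Subadditivity
of conditional entropy gives
\[
D_2\le d(W;(B_1|V))+d(W;(B_2|V))+\tfrac12I_{12}.
\]
On the other hand, apply the beam splitter inside both arguments and use
\eqref{eq:chain}:
\begin{align*}
D_2&\ge d(W^+;(B_+|V))+d(W^-;(B_-|B_+V))\\
&\ge d(W^+;(B_+|V))+d(W^-;(B_-|V))-\tfrac12I_{+-}.
\end{align*}
For the last step, note that conditioning on $B_+$ lowers the entropy of
$B_-$ by exactly $I_{+-}$. By data processing, it lowers the entropy of
the mixture of $B_-$ with the independent input $W^-$ by at most
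$I_{+-}$. Taking expectations proves \eqref{eq:D2}.
\end{proof}

To control $\eta_1$, we approximate a random row by a vector with few
distinct entries. When $m=JN$, call $q\in\R^m$ a \emph{step vector} if it
is constant on each block of some partition of the coordinates into $J$
blocks of size $N$.

\begin{lemma}\label{lem:steps}
Let $u$ be uniform on the unit sphere of $\R^{JN}$. Its expected distance
from the set of unit step vectors is at most $8J^{-1/4}$.
\end{lemma}

\begin{proof}
Clip the entries of $u$ to $[-\theta,\theta]$, where
$\theta=J^{1/4}m^{-1/2}$, and call the result $u'$. Since
$\EE u_1^4\le3/m^2$, we have
$\EE|u-u'|^2\le m\,\EE u_1^4/\theta^2\le3J^{-1/2}$. Sort the entries of
$u'$ and replace each consecutive block of $N$ entries by its mean. The
oscillations of the blocks sum to at most $2\theta$, so this moves $u'$
by at most $2\theta\sqrt N=2J^{-1/4}$. Passing to a unit step vector at
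most doubles the distance from $u$.
\end{proof}

\subsection{The improvement step}

Put $b:=a/100$, with $a$ as in Proposition~\ref{prop:weights}.

\begin{proposition}\label{prop:improve}
There is an absol ute constant $C_0$ with the following property. Let
$0<\delta\le(2\Lambda)^{-C_0}$, let $D$ be a comparison functional with
defect $\delta$, and let $X\in\cS$ satisfy $D(X)\le\delta^b$. Put
$\delta':=\delta^{1+b}$. Then there are an input $Z\in\cS$ and a
comparison functional $D'$ with defect $\delta'$ such that
\[
d(X;Z)\le18\,\delta^b,\qquad D'(Z)\le(\delta')^b .
\]
\end{proposition}

\begin{proof}
Write $L:=\delta^b$ and $\kappa:=\delta^{1/3}$. For large $C_0$, each of
the finitely many fixed positive powers of $\delta$ used below absorbs
absolute constants and factors $\Lambda$ and $\log(1/\delta)$.

\emph{Step 1: an input with small self-deficit.}
Choose $X'\in\cS$ within $\delta/2$ of the infimum of
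$F:=D-L\Lambda^{-2}h^2$. By \eqref{eq:D2} and \eqref{eq:martingale},
\[
F(X')-\tfrac\delta2\le\tfrac12F(X'^+)+\tfrac12F(X'^-)
\le F(X')+\tfrac\delta2-L\Lambda^{-2}k(X')^2 .
\]
Hence $k(X')\le\Lambda\sqrt{\delta/L}\le\kappa$. Comparison with $X$
gives $D(X')\le F(X')+L\le3L$.

\emph{Step 2: control of a long average.}
Let $\lambda:=\kappa/L$ and $\Psi:=k+\lambda D$. Step~1 shows that
$\Psi_*:=\inf_\cS\Psi\le4\kappa$. By \eqref{eq:super}, \eqref{eq:D2} and
$\Psi(W^-)\ge\Psi_*$,
\[
\Psi(W^+)-\Psi_*\le2\bigl(\Psi(W)-\Psi_*\bigr)+\lambda\delta,
\qquad W\in\cS .
\]
Choose $Y$ with $\Psi(Y)\le\Psi_*+\lambda\delta$. Induction gives
$\Psi(Y^{(2^j)})\le\Psi_*+(2^{j+1}-1)\lambda\delta$. Let $N=2^\ell$
satisfy $L/(4\delta)<N\le L/(2\delta)$. Then $\Psi(Y^{(2^j)})\le5\kappa$
for all $j\le\ell$. For $Z:=Y^{(N)}$ we obtain
\begin{equation}\label{eq:Z}
k(Z)\le5\kappa,\qquad D(Z)\le5L,\qquad
h(Z)-h(Y)=\sum_{j<\ell}k(Y^{(2^j)})\le5\kappa\ell .
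\end{equation}
By \eqref{eq:D1}, $d(X;Z)\le18L$.

\emph{Step 3: control of a random row.}
Put $J:=\lfloor(5\kappa)^{-a}\rfloor-1$ and $m:=JN$. Take $m$ copies of
$Y$ and write $Y_u:=(A_u\mid U^m)$. If $q$ is a unit step vector, then
$Y_q$ is a weighted sum of $J$ independent copies of $Z$. Likewise,
$Z\boxplus Y_q$ is a weighted sum of $J+1$ such copies. By
Proposition~\ref{prop:weights}, both have entropy at most
$h(Z)+C\Lambda\kappa^a$.

For any unit vector $u$, both $Y_u$ and $Z\boxplus Y_u$ are weighted sums
of copies of $Y$. For uniformly random $u$, Lemmas~\ref{lem:continuity}
and~\ref{lem:steps} and Jensen's inequality therefore bound their expected
entropies by
\[
h(Z)+C\Lambda\kappa^a+C\Lambda J^{-1/16}\le h(Z)+C\Lambda\delta^{a/48}.
\]
Set $\beta:=\delta^{2b}/32$. Since $2b<a/48$, this bound and
\eqref{eq:Z} give
\begin{equation}\label{eq:beta}
\EE\,h(Y_u)\le h(Z)+\beta,\qquad
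\EE\,h(Z\boxplus Y_u)\le h(Z)+\beta,\qquad
h(Z)\le h(Y)+\beta .
\end{equation}

\emph{Step 4: the new functional.}
Apply Lemma~\ref{lem:haar} to $Y$ and the even number $m$. By
\eqref{eq:beta}, $\eta_1\le h(Y)+2\beta$. Monotonicity gives
$m\,h(Y)\le\frac m2\eta_1+\frac m2\eta_{m/2+1}$, so
$\eta_{m/2+1}\ge h(Y)-2\beta$. Some $j\le m/2$ therefore satisfies
\[
\eta_j-\eta_{j+1}\le\frac{8\beta}m\le\frac{32\beta\delta}L=\delta' .
\]
Let $D':=\EE\,d(\,\cdot\,;T_j)$, which has defect $\delta'$. We have
$\eta_j\ge h(Y)-2\beta\ge h(Z)-3\beta$. The row $o_j$ is uniform on the
sphere, and dropping the earlier outputs from the memory can only raise
the entropy of $Z\boxplus T_j$. Hence
\[
D'(Z)\le\EE\,h(Z\boxplus Y_u)-\tfrac12h(Z)-\tfrac12\eta_j
\le\tfrac52\beta\le(\delta')^b .\qedhere
\]
\end{proof}

\subsection{Iteration}

\begin{proposition}\label{prop:iteration}
There is an absolute constant $C_1$ with the following property. If
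$X\in\cS$ and $k(X)\le\varepsilon$ with
$0<\varepsilon\le(2\Lambda)^{-C_1}$, then there are inputs $Z_j\in\cS$
such that
\[
k(Z_j)\to0,\qquad\sup_{j\ge1}d(X;Z_j)\le108\,\varepsilon^{ab/2}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:haar} with $Y=X$, $m=2$ and $j=1$. The resulting
functional $D_0$ has defect $\eta_1-\eta_2=2\,\EE\,G(o_1)$. Since
$G(o_1)\ge0$, it also satisfies $D_0(X)\le\EE\,G((1,o_1)/\sqrt2)$. By
Proposition~\ref{prop:weights}, both quantities are at most
$\delta_0:=\varepsilon^{a/2}$ when $C_1$ is large. We also take $C_1$
large enough that $\delta_0\le(2\Lambda)^{-C_0}$ and
$\delta_0^{b^2}\le1/6$.

Start from $Z_0=X$ and apply Proposition~\ref{prop:improve} repeatedly.
We obtain functionals $D_j$ with defects $\delta_j=\delta_0^{(1+b)^j}$,
and inputs $Z_j$ with
\[
D_j(Z_j)\le\delta_j^b,\qquad d(Z_j;Z_{j+1})\le18\,\delta_j^b .
\]
By \eqref{eq:D1}, $k(Z_j)\le6\delta_j^b\to0$. Moreover,
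$\delta_i^b\le\delta_0^{b(1+ib)}\le6^{-i}\delta_0^b$. Repeated use of
\eqref{eq:triangle} gives
\[
d(X;Z_j)\le\sum_{i<j}3^{i+1}d(Z_i;Z_{i+1})
\le54\,\delta_0^b\sum_{i\ge0}2^{-i}=108\,\delta_0^b .\qedhere
\]
\end{proof}

\section{A central limit theorem uniform in the memory}\label{sec:clt}

We return to unnormalized entropies. The iteration has left $n$ and $E$
fixed, but it gives no control of the memories. We therefore need the
following qualitative statement. In this section, implied constants may
depend on $n$, $E$ and the arguments of the correlation functions, but
not on the memory.

\begin{proposition}\label{prop:clt}
Fix $n$ and $E$. If $X_j\in\cS$ and $k(X_j)\to0$, then along a
subsequence there are Gaussian inputs $\gamma_j\in\cS$ with
$d(X_j;\gamma_j)\to0$.
\end{proposition}

The proof occupies the next three subsections.

\subsection{Truncation and the number of copies}

For an integer $T$, let $P_T$ project onto $H_A\le T$, and put
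$p_j(T):=\Tr\rho_j(I-P_T)$. Pass to a subsequence on which
$p_j(T)\to p(T)$ for every $T$. The function $p$ is nonincreasing, and
$\sum_Tp(T)\le nE$ by Fatou's lemma. Thus $Tp(T)\to0$, and we can choose
integers $N=N(T)$ with $T/N\to0$ and $Np(T)\to0$.

For fixed $N$, the deficit $d(X_j;X_j^{(N)})$ is at most $G(u)$ for a
fixed unit vector $u\in\R^{N+1}$. It tends to zero as $j\to\infty$ by
Proposition~\ref{prop:weights}. Choose $j=j(T)$ increasing sufficiently
fast, and abbreviate $X=X_j$, $P=P_T$ and $p=p_j(T)$. Then, as
$T\to\infty$,
\begin{equation}\label{eq:regime}
T/N\to0,\qquad Np\to0,\qquad d(X;X^{(N)})\to0 .
\end{equation}

Let $\tilde X$, with state $\tilde\rho$, be obtained by applying to $A$
the channel
\begin{equation}\label{eq:truncate}
\sigma\longmapsto P\sigma P+\Tr[(I-P)\sigma]\,|0\rangle\langle0| .
\end{equation}
This preserves $\mu$ and does not increase the photon number. The root
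fidelity between $\rho$ and $\tilde\rho$ is at least $1-p$, so
$\norm{\rho^{\otimes N}-\tilde\rho^{\otimes N}}_1\to0$.

For a quadrature $R$, write $R-PRP=(I-P)R+PR(I-P)$. Cauchy--Schwarz shows
that the mean $\bar R$ of $\tilde\rho$ is $O(\sqrt p)$. The mean
$\sqrt N\bar R$ of $\tilde X^{(N)}$ thus tends to zero, and its photon
number stays bounded. Lemma~\ref{lem:winter} and \eqref{eq:regime} give
\begin{equation}\label{eq:truncated}
d(X;\tilde X^{(N)})\to0 .
\end{equation}
We now center $\tilde X$ by using the quadratures
$R(s):=s^\tp(R_A-\bar R)$. This changes no entropy and places $\tilde X$
in $\cS$.

\subsection{Expansion of the correlation functions}

Let $K$ refer to $\tilde X$, so that $K(Z)=K(ZP)=K(PZP)$. Define
\[
v(s):=\Tr\tilde\rho R(s)^2,\qquad B(s):=K(R(s)P),\qquad
x(s):=K\bigl(e^{\ii R(s)/\sqrt N}\bigr)-I .
\]
The operator $B(s)$ is bounded, self-adjoint and linear in $s$, and
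$x(s)^*=x(-s)$. We have $v(s)=O(1)$ and $\norm{R(s)P}=O(\sqrt T)$. Also,
$\Tr\tilde\rho R(s)^4=O(\Tr\tilde\rho(H_A+1)^2)=O(T)$.

Put $\theta:=\sqrt{T/N}$. Taylor's formula for the exponential, together
with \eqref{eq:schwarz}, gives
\begin{align*}
\norm{x(s)}&=O(\theta),&
\norm{\mu^{1/2}x(s)}_2&=O(N^{-1/2}),\\
\Tr\mu x(s)&=-\frac{v(s)}{2N}+O(\theta/N),&
\bigl\lVert\mu^{1/2}\bigl(x(s)-\ii N^{-1/2}B(s)\bigr)\bigr\rVert_2
&=O(\theta N^{-1/2}).
\end{align*}
By taking adjoints, the Hilbert--Schmidt bounds also hold with
$\mu^{1/2}$ on the right. All four bounds are invariant under $\alpha_t$.

Expand $\Tr[\mu\prod_l(I+\alpha_{t_l}(x(s_l)))]$. In a term with at least
three factors $x$, estimate the two outer factors in Hilbert--Schmidt
norm and the others in operator norm. Each such term is $O(\theta/N)$.
Consequently
$\chi_{\tilde X}(\mathbf s/\sqrt N,\mathbf t)=1-\Theta/N+O(\theta/N)$,
where
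\begin{equation}\label{eq:Theta}
\Theta:=\frac12\sum_lv(s_l)
+\sum_{l<l'}\Tr\bigl[\mu\,\alpha_{t_l-t_{l'}}(B(s_l))\,B(s_{l'})\bigr]
=O(1).
\end{equation}
By \eqref{eq:factorize},
\begin{equation}\label{eq:limit}
\chi_{\tilde X^{(N)}}(\mathbf s,\mathbf t)-e^{-\Theta}\to0 .
\end{equation}

\subsection{Realization by thermal memory modes}

We construct a Gaussian input with asymptotically the same correlation
functions. Work in an eigenbasis of $\mu$, with eigenvalues $\mu_i$, and
define
\[
\Gamma_\omega(s,s'):=\sum_{i,i':\ \log(\mu_i/\mu_{i'})=\omega}
\mu_i\,B(s)_{ii'}\,\overline{B(s')_{ii'}} .
\]
These are positive semidefinite $2n\times2n$ matrices, and at most
countably many are nonzero. They satisfy
\begin{equation}\label{eq:spectral}
\Tr[\mu\,\alpha_t(B(s))B(s')]=\sum_\omega e^{\ii\omega t}\,\Gamma_\omega(s,s'),
\qquad
\Gamma_{-\omega}=e^{-\omega}\,\overline{\Gamma_\omega}.
\end{equation}
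Let $V(s,s'):=\Tr\tilde\rho R(s)R(s')$. Applying \eqref{eq:schwarz} to
complex combinations of the operators $R(s)P$ gives
\begin{equation}\label{eq:domination}
\sum_\omega\Gamma_\omega^\tp\preceq V .
\end{equation}

Keep a finite symmetric set of frequencies such that the discarded
matrices have total trace at most $1/T$. Replace the real matrix
$\Gamma_0$ by the two matrices $\Gamma_0/(1+e^{\mp1/T})$ at the
frequencies $\pm1/T$. Call the resulting finite family $\Gamma'_\omega$.
It still satisfies \eqref{eq:domination} and the second identity in
\eqref{eq:spectral}. For fixed $s,s',t$, the sum in \eqref{eq:spectral}
changes by $O(1/T)$.

For each remaining $\omega>0$, take $2n$ modes with annihilation
operators $a_{\omega,i}$, each in the thermal state proportional to
$\exp(-\omega a_{\omega,i}^*a_{\omega,i})$. Let $Q$ be the collection of
all these modes and $\tau$ its state. Choose real-linear, complex-valued
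forms $\lambda_{\omega,i}$ with
\[
\sum_i\lambda_{\omega,i}(s)\overline{\lambda_{\omega,i}(s')}
=(1-e^{-\omega})\,\Gamma'_\omega(s,s'),
\]
and set
$F(s):=\sum_{\omega,i}\bigl(\lambda_{\omega,i}(s)a_{\omega,i}
+\overline{\lambda_{\omega,i}(s)}\,a_{\omega,i}^*\bigr)$.
We have $\tau^{\ii t}a_{\omega,i}\tau^{-\ii t}=e^{\ii\omega t}a_{\omega,i}$
and $\Tr\tau a_{\omega,i}a_{\omega,i}^*=(1-e^{-\omega})^{-1}$. Therefore
\begin{equation}\label{eq:twopoint}
\Tr\bigl[\tau\,\tau^{\ii t}F(s)\tau^{-\ii t}F(s')\bigr]
=\sum_\omega e^{\ii\omega t}\,\Gamma'_\omega(s,s').
\end{equation}

Put $w(s):=\Tr\tau F(s)^2$, and purify $\tau$ by two-mode squeezed vacua
on $QQ'$. For this purification, an operator $y$ on $Q'$ has partial
expectation $\tau^{1/2}y^\tp\tau^{1/2}$ on $Q$, with the transpose taken
in the number basis. Apply to $Q'$ the Gaussian channel with Heisenberg
action
\[
W_A(s)\longmapsto e^{-(v(s)-w(s))/2}\,e^{\ii F(s)^\tp}.
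\]
The fields $F(s)^\tp$ have two-point matrix
$\sum_\omega(\Gamma'_\omega)^\tp$. Condition \eqref{eq:cp} for this map is
thus exactly $V-\sum_\omega(\Gamma'_\omega)^\tp\succeq0$, which holds.

We obtain a Gaussian input $\gamma=(A\mid Q)$ with
$K_\gamma(s)=e^{-(v(s)-w(s))/2}e^{\ii F(s)}$. Its physical marginal has
the covariance of $\tilde X$, so $\gamma\in\cS$. Linear fields in a
centered Gaussian state satisfy
\[
\Tr\tau\prod_le^{\ii F_l}
=\exp\Bigl(-\frac12\sum_l\Tr\tau F_l^2-\sum_{l<l'}\Tr\tau F_lF_{l'}\Bigr).
\]
Together with \eqref{eq:Theta}, \eqref{eq:spectral} and
\eqref{eq:twopoint}, this shows that $\chi_\gamma-e^{-\Theta}\to0$
pointwise.

By \eqref{eq:limit} and Lemma~\ref{lem:correlation},
$h(\tilde X^{(N)})-h(\gamma)\to0$. By \eqref{eq:factorize}, the same lemma
applies to $\tilde X^{(N)}\boxplus\gamma$ and $\gamma\boxplus\gamma$. The
latter has entropy $h(\gamma)$ by \eqref{eq:gaussian}. Hence
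$d(\tilde X^{(N)};\gamma)\to0$. Now \eqref{eq:truncated} and
\eqref{eq:triangle} give $d(X;\gamma)\to0$. This proves
Proposition~\ref{prop:clt}.\qed

\section{Proof of the main theorem}\label{sec:proof}

Removing the means changes none of the entropies in
Theorem~\ref{thm:main} and does not raise the photon numbers. We may thus
assume $X_1,X_2\in\cS$. By \eqref{eq:triangle},
$k(X_1)\le6\varepsilon n$.

Suppose first that $6\varepsilon\le(2\Lambda)^{-C_1}$.
Proposition~\ref{prop:iteration} gives inputs $Z_j\in\cS$ with
$k(Z_j)\to0$ and $d(X_1;Z_j)\le C\varepsilon^{ab/2}n$. By
Proposition~\ref{prop:clt}, there are an index $j$ and a Gaussian input
$\gamma\in\cS$ with $d(Z_j;\gamma)\le\varepsilon n$. The index may depend
on $n$, but the bound on $d(X_1;Z_j)$ does not depend on the index. Two
applications of \eqref{eq:triangle} give
$d(X_i;\gamma)\le C\varepsilon^{ab/2}n$ for $i=1,2$.

If instead $6\varepsilon>(2\Lambda)^{-C_1}$, let $\gamma$ be the vacuum.
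By \eqref{eq:bounded},
\[
d(X_i;\gamma)\le2n(1+\log\Lambda)\le4n\sqrt\Lambda
\le C\Lambda\,\varepsilon^{1/(2C_1)}n .
\]
This proves (a) with the exponent $c_0:=\min\{ab/2,\,1/(2C_1)\}$.

Finally, apply Lemma~\ref{lem:transfer} to $X_1\otimes X_2$ and
$\gamma\otimes\gamma$, whose deficit is $d(X_1;\gamma)+d(X_2;\gamma)$.
This gives (b) with exponent $c_0/2$. Since $\varepsilon\le1$, both
assertions hold with $c:=c_0/2$.\qed

\section{Conclusion}

For memories of finite entropy and bounded energy per mode, the outputs
of a balanced beam splitter have conditional mutual information $o(n)$
exactly when a common Gaussian input reproduces, up to $o(n)$, the
conditional output entropies of all Gaussian channels with at most $2n$
output modes. The relation between the two errors per mode is polynomial
and does not depend on the number of modes or on the memories.

The conclusion is entropic, and it complements the exact normal form of
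\cite{HZH}. The exponent $c$ given by the proof is very small. We have
not determined the best exponent or the best dependence on the energy.
We give no bound on the number of modes of $Q$, and we do not show that
$Q$ can be omitted when the original memories are trivial.

\appendix

\section{Conditional entropy from modular correlations}
\label{app:correlation}

We prove Lemma~\ref{lem:correlation}. Call a function of $X$ a
\emph{correlation functional} if it is a constant plus a finite sum of
integrals $\int\chi_X\,d\nu$, where the finite complex measures $\nu$ do
not depend on $X$. By dominated convergence, it suffices to show that $h$
is a uniform limit of correlation functionals on $\cS(n,E)$.

It is enough to do this for inputs with finite-dimensional memory and
mean photon number at most $nE+1$, centered or not. Indeed, compress the
memory by the projection $\Pi$ onto finitely many eigenvectors of $\mu$
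and renormalize. This replaces $K(s)$ by $\Pi K(s)\Pi$. As $\Pi$
increases to $I$, the correlation functions converge pointwise, and $h$
converges by Lemma~\ref{lem:winter}.

\subsection{Two uniform regularizations}

Apply the channel \eqref{eq:truncate} with a large cutoff $T$, and let
$m$ be the rank of $P_T$. Then, with probability $1/T$, replace the
physical system by the maximally mixed state on the range of $P_T$. The
photon number rises by at most one, and the state moves by $O(T^{-1/2})$
in trace norm. By Lemma~\ref{lem:winter}, $h$ changes by an arbitrarily
small amount, uniformly in $X$. Fix such a $T\ge2$.

With $\sigma:=I_m\otimes\mu$, the new state has the form
\[
\rho'=\sigma^{1/2}\mathsf K\,\sigma^{1/2},
\qquad (mT)^{-1}I\le\mathsf K\le mI .
\]
The upper bound is the general inequality $\rho'\le m\,I_m\otimes\mu$.
The entries of the block matrix $\mathsf K$ are operators $K(Z)$ of the
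original input. Each $Z$ is a fixed finite combination of the identity and
of matrix units in the number basis. These matrix units have Schwartz
characteristic functions, so Weyl inversion gives
$K(Z)=\int K(s)\,d\nu_Z(s)$ for a fixed finite measure $\nu_Z$.

By H\"older's inequality, the analytic function
$z\mapsto\sigma^{1/2+z}\mathsf K\sigma^{1/2-z}$ has trace norm at most
$m^2$ on the strip $|\operatorname{Re}z|\le1/2$. Cauchy's estimate gives
$\norm{\alpha_t(\rho')-\rho'}_1\le2m^2|t|$. Let $f$ be the Fej\'er
probability density whose Fourier transform is supported in
$[-\omega_0,\omega_0]$. Replace $\rho'$ and $\mathsf K$ by their averages
$\int f(t)\alpha_t(\cdot)\,dt$. For large $\omega_0$, this again changes
$h$ by a uniformly small amount. It preserves $\mu$ and the bounds on
$\mathsf K$. In an eigenbasis of $\sigma$, the matrix $\mathsf K$ now
connects only eigenvalues whose logarithms differ by at most $\omega_0$.

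\subsection{Resolvent expansion}

On Hilbert--Schmidt operators, let $\Delta y:=\sigma y\sigma^{-1}$ and
$\mathsf Ly:=\mathsf Ky$. Then
$\Delta^{1/2}\mathsf L\Delta^{1/2}y=\rho'y\sigma^{-1}$. Let $\zeta$ be
the spectral measure of this positive operator in the vector
$\sigma^{1/2}$. It has mass $m$ and satisfies
\[
\int x\log x\,d\zeta=-S(A\mid U)_{\rho'},\qquad
\int x^2\,d\zeta=\Tr\mathsf K\sigma\mathsf K\le m^3 .
\]
The functions $(x+z)^{-1}$, $z>0$, span a dense subspace of
$C_0[0,\infty)$. For every $\xi>0$, some finite combination of them is
therefore within $\xi(1+x^2)$ of $x\log x$ on $[0,\infty)$. It remains to
approximate $\int(x+z)^{-1}d\zeta$ for fixed $z$.

Put $\mathsf R:=(m+z\Delta^{-1})^{-1}$. Since
$\Delta\sigma^{1/2}=\sigma^{1/2}$,
\[
\int\frac{d\zeta(x)}{x+z}
=\ip{\sigma^{1/2}}{(\mathsf L+z\Delta^{-1})^{-1}\sigma^{1/2}}
=\sum_{r\ge0}\ip{\sigma^{1/2}}
{[\mathsf R(m-\mathsf L)]^r\,\mathsf R\,\sigma^{1/2}} .
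\]
The series converges uniformly in $X$, because
$\norm{\mathsf R(m-\mathsf L)}\le1-(m^2T)^{-1}$.

In its $r$th term, $\mathsf R$ acts only on vectors whose spectral support
for $\log\Delta$ lies in $[-r\omega_0,r\omega_0]$. On those vectors it
equals $\int\varphi(t)\Delta^{\ii t}\,dt$, for a Schwartz function
$\varphi$ that depends only on $m,z,r$ and $\omega_0$. The term is
therefore a constant plus a finite sum of integrals of expressions
$\Tr[\sigma\,\alpha_{t_1}(\mathsf K)\cdots\alpha_{t_l}(\mathsf K)]$
against fixed finite measures. Expanding the block entries of $\mathsf K$
shows that it is a correlation functional. This proves the lemma.\qed

\begin{thebibliography}{99}
\small

\bibitem{Kac}
M.~Kac, On a characterization of the normal distribution,
\emph{Amer. J. Math.} 61 (1939), 726--728.

\bibitem{Bernstein}
S.~N. Bernstein, On a property which characterizes Gauss's law,
\emph{Trudy Leningrad. Politekhn. Inst.} (1941), 21--22.

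\bibitem{GengNair}
Y.~Geng and C.~Nair, The capacity region of the two-receiver Gaussian
vector broadcast channel with private and common messages,
\emph{IEEE Trans. Inf. Theory} 60 (2014), 2087--2104.

\bibitem{Springer}
S.~C. Springer, J.~Lee, M.~Bellini and M.~S. Kim, Conditions for
factorizable output from a beam splitter,
\emph{Phys. Rev. A} 79 (2009), 062303.

\bibitem{Cuesta}
J.~Cuesta, A stable quantum Darmois--Skitovich theorem,
\emph{J. Math. Phys.} 61 (2020), 022201.

\bibitem{HZH}
H.~Hosseini, J.~Zhao and M.~Hayashi, A conditional quantum
Kac--Bernstein theorem, arXiv:2611.04363 (2026).

\bibitem{CarlenSoffer}
E.~A. Carlen and A.~Soffer, Entropy production by block variable
summation and central limit theorems,
\emph{Commun. Math. Phys.} 140 (1991), 339--371.

\bibitem{MahvariKramer}
M.~M. Mahvari and G.~Kramer, Stability of Bernstein's theorem and soft
doubling for vector Gaussian channels,
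\emph{IEEE Trans. Inf. Theory} 69 (2023).

\bibitem{EGK}
N.~El Fartass, L.~Gavalakis and I.~Kontoyiannis, $L^1$ stability of the
entropy power inequality in $\R^d$ without moment assumptions,
arXiv:2611.27790 (2026).

\bibitem{BallNguyen}
K.~Ball and V.~H. Nguyen, Entropy jumps for isotropic log-concave random
vectors and spectral gap, \emph{Studia Math.} 213 (2012), 81--96.

\bibitem{CFP}
T.~A. Courtade, M.~Fathi and A.~Pananjady, Quantitative stability of the
entropy power inequality,
\emph{IEEE Trans. Inf. Theory} 64 (2018), 5691--5703.

\bibitem{EldanMikulincer}
R.~Eldan and D.~Mikulincer, Stability of the Shannon--Stam inequality via
the F\"ollmer process,
\emph{Probab. Theory Related Fields} 177 (2020), 891--922.

\bibitem{GGMT}
W.~T. Gowers, B.~Green, F.~Manners and T.~Tao, On a conjecture of Marton,
\emph{Ann. of Math.} 201 (2025), 515--549; and Marton's conjecture in
abelian groups with bounded torsion, arXiv:2404.02244.

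\bibitem{BGJ}
K.~Bu, W.~Gu and A.~Jaffe, Quantum Ruzsa divergence to quantify magic,
\emph{IEEE Trans. Inf. Theory} 71 (2025), 2726--2740.

\bibitem{Goodarzi}
M.~M. Goodarzi, Submodularity of entropy under quantum convolution,
arXiv:2609.40211 (2026).

\bibitem{Arikan}
E.~Ar\i kan, Channel polarization: a method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels,
\emph{IEEE Trans. Inf. Theory} 55 (2009), 3051--3073.

\bibitem{Montanari}
A.~Montanari, Estimating random variables from random sparse
observations, \emph{Eur. Trans. Telecommun.} 19 (2008), 385--403.

\bibitem{RaghavendraTan}
P.~Raghavendra and N.~Tan, Approximating CSPs with global cardinality
constraints using SDP hierarchies, \emph{Proc. SODA} (2012), 373--387.

\bibitem{CushenHudson}
C.~D. Cushen and R.~L. Hudson, A quantum-mechanical central limit
theorem, \emph{J. Appl. Probab.} 8 (1971), 454--469.

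\bibitem{GVV}
D.~Goderis, A.~Verbeure and P.~Vets, Non-commutative central limits,
\emph{Probab. Theory Related Fields} 82 (1989), 527--544.

\bibitem{Weedbrook}
C.~Weedbrook, S.~Pirandola, R.~Garc\'ia-Patr\'on, N.~J. Cerf,
T.~C. Ralph, J.~H. Shapiro and S.~Lloyd, Gaussian quantum information,
\emph{Rev. Mod. Phys.} 84 (2012), 621--669.

\bibitem{DePalmaTrevisan}
G.~De Palma and D.~Trevisan, The conditional entropy power inequality for
bosonic quantum systems, \emph{Commun. Math. Phys.} 360 (2018), 639--662.

\bibitem{Winter}
A.~Winter, Tight uniform continuity bounds for quantum entropies:
conditional entropy, relative entropy distance and energy constraints,
\emph{Commun. Math. Phys.} 347 (2016), 291--313.

\end{thebibliography}
\end{document}
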